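\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}

\title{Density estimation on arbitrary domains: one minimax estimator for all $L^p$ losses, and the exact price of adaptation}
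\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the estimation of a H\"older density of any smoothness on a known domain of any dimension, with no assumption on the geometry of the domain. We construct a single estimator that is minimax, up to a constant, for the pointwise loss at every point, for the $L^p$ loss with respect to every finite measure, and for every weighted uniform loss. The constant depends neither on the loss nor on the sample size. The minimax risk is given by a Kraft-type inequality over families of disjoint perturbations. For each of these losses, we also determine all the collections of rates that one estimator can attain when the smoothness is only known to lie in a compact interval. On the polynomial sector of order $k$, the minimax $L^p$ rate is $n^{-s/(2s+2)}+n^{-\vartheta}$ with $\vartheta=\{s+(k+1)/p\}/(2s+k+1)$, and adaptation replaces the second term by $(n^{-1}\log n)^{\vartheta}$. Thus the uniform rate has no logarithmic factor, whereas adaptation has a logarithmic price for all sufficiently large $p$.
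\end{abstract}

\section{Introduction}\label{sec:intro}

A density is hard to estimate where its domain $\cD\subseteq\R^d$ is thin. Few observations fall near a pinch, and those that do may be badly placed for fitting a polynomial. The attainable accuracy therefore varies from point to point, and the best amount of smoothing depends on how the errors at different points are combined into a loss.

For one fixed point $t$, Bertin, Klutchnikoff and Ouimet \cite{BKO} analyzed local polynomial estimators with a Goldenshluger--Lepski selection rule. Their Theorem~4.5 gives the adaptive rate $(n^{-1}\log n)^{s/(2s+d)}$ under a cone condition at $t$. Their Theorem~4.7 gives the adaptive rate $(n^{-1}\log n)^{s/(2s+k+1)}$ at the tip of the polynomial sector of order $k$, for smoothness $s\le1$. Bertin and Klutchnikoff \cite{BK} recently removed the restriction $s\le 1$ by means of the Christoffel function. Their general minimax and adaptive theorems assume power-law growth of the local volume and a Bernstein--Markov inequality. They also treat two singular domains outside these assumptions, for known smoothness. Both papers measure the risk at a single point.

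Global losses have been studied in other settings. Adaptive density estimators on bounded domains of simple shape are given in \cite{BEK}. In univariate regression with a design density that may vanish, integrated risks are treated in \cite{APS} and weighted uniform risks in \cite{Gaiffas}. Schmidt-Hieber and Zamolodtchikov \cite{SZ} showed, under a doubling condition, that Lipschitz least squares on an interval is optimal for a weighted uniform loss as well as for the $L^2$ loss. They point out that a kernel estimator needs different bandwidths for these two tasks.

The present paper extends the minimax and adaptive theory of \cite{BKO,BK} from one point to the whole domain, and removes all geometric assumptions. There are three results.
\begin{enumerate}
\item One estimator, built without reference to any loss, is minimax for all pointwise, integrated and weighted uniform losses at once. This holds for every domain, smoothness and sample size (Theorem~\ref{thm:minimax}).
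\item For each of these losses, the optimal adaptive rates form an explicit one-parameter family. Every member is attained, and every estimator is dominated by a member, up to a constant (Theorem~\ref{thm:adaptive}).
\item On polynomial sectors we compute the minimax and adaptive rates for all $s>0$ and $1\le p\le\infty$, including their logarithmic factors (Theorem~\ref{thm:sector}).
\end{enumerate}

For a single linear functional, it is classical that the minimax risk is governed by a modulus of continuity \cite{DL,Donoho}. The difficulty is to handle all points together. When $s>1$, the hardest perturbation at a point can be much wider than its height suggests, and local volumes no longer determine the rate (Remark~\ref{rem:fork}). We show that, at each noise level, a bounded number of families of disjoint perturbations accounts for the difficulty at every point.

Several ingredients are borrowed. Convex sets of Taylor polynomials, and the idea that such a set changes shape at boundedly many scales, come from work on Whitney's extension problem \cite{Fefferman,CFIK}. Fitting a function to finitely many estimated linear forms is the principle of polyhedral estimation \cite{JN}. Combining confidence statements of all levels is a device from \cite{DLLO}. The adaptive theorem uses reverse hypercontractivity \cite{MOS}, minimum distance selection \cite{Yatracos}, Lepski's method \cite{Lepski} and a constrained risk inequality \cite{BL}. For linear functionals in white noise, the price of adaptation was related to moduli of continuity in \cite{CL}.

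Section~\ref{sec:framework} defines the losses, the classes and the rates. Section~\ref{sec:procedure} constructs the estimator, and Section~\ref{sec:main} states the results. Technical lemmas are gathered in Section~\ref{sec:lemmas}, and the results are proved in Section~\ref{sec:proofs}.

\section{Framework}\label{sec:framework}

Let $\cD$ be the closure of a nonempty open subset of $\R^d$. We write $|u|$ for the sup norm of $u\in\R^d$ and $Q(t,r)=\{u:|u-t|\le r\}$. Fix a nonempty compact target set $T\subseteq\cD$ and $\rho\in(0,1]$, and put
\[
\cV=\{u\in\cD:\operatorname{dist}(u,T)\le\rho\},\qquad \sv=\Leb(\cV)>0 .
\]
The main cases are $T=\{t\}$ and, for a bounded domain, $T=\cD$. The norm of $L^2(\cV)$ is denoted by $\|\cdot\|_2$.

We observe independent variables $X_1,\dots,X_n$ with density $f$ on $\cD$, and we estimate $f$ on $T$. Estimators may be randomized.

\begin{definition}
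A \emph{loss} of exponent $p\in[1,\infty]$ is a seminorm of the form
\[
\|g\|=\Big(\int_T|g|^p\,\rd\nu\Big)^{1/p}\quad(p<\infty),\qquad \|g\|=\sup_{t\in T}w(t)|g(t)|\quad(p=\infty),
\]
where $\nu$ is a nonzero finite Borel measure and $w\geq0$ is a nonzero bounded Borel function. The associated risk is $R_n(\tilde f,f)=(\EE\|\tilde f-f\|^2)^{1/2}$.
\end{definition}

Both $\nu$ and $w$ may depend on $n$. A Dirac measure gives the pointwise risk of \cite{BKO}.

Throughout, $L>0$ and $\cS=[\underline s,\bar s]\subset(0,\infty)$ are fixed, and $s\in\cS$. Unless stated otherwise, positive constants $c,C,c_0,C_1,\dots$ depend only on $d$, $\bar s$, $L$, $\sv$ and the diameter of $\cV$. In particular, they do not depend on $n$, $s$ or the loss.

\subsection{H\"older-type classes}

Let $m$ be the largest integer strictly smaller than $s$. Let $\cP_m$ be the space of polynomials of degree at most $m$, and let $D$ be its dimension.

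\begin{definition}
A Borel function $g:\R^d\to\R$ belongs to $\cH_s$ if, for some $B<\infty$ and every $t\in T$, there is a polynomial $J_tg\in\cP_m$ with
\[
|g(u)-J_tg(u)|\le B|u-t|^s\quad\text{for all }u\in\R^d .
\]
The least such $B$ is denoted by $|g|_s$. The class $\Sigma_T(s,L)$ consists of the densities on $\cD$ that coincide on $\cV$ with some $g\in\cH_s$ satisfying $|g|_s\le L$.
\end{definition}

Since $s>m$, the polynomial $J_tg$ is unique. It is linear in $g$, and $J_tg(t)=g(t)$.

\begin{remark}
For $T=\{t\}$ this is exactly the class $\Sigma(s,L)$ of \cite{BKO,BK}: extend $f$ outside $\cV$ by its approximating polynomial. For any $T$, Taylor's formula shows that the class contains the densities that are restrictions of functions in a classical H\"older ball of $\R^d$ of radius $cL$.
\end{remark}

\subsection{Minimax and adaptive rates}

For $\delta>0$, put $A_\delta(g)=\max\{|g|_s,\|g\|_2/\min(\delta,1)\}$. This is a norm on $\cH_s$. The pointwise modulus and the modulus of the loss are
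\[
\omega_s(t,\delta)=\sup\{|g(t)|:A_\delta(g)\le1\},\qquad \varpi_s(\delta)=\sup\{\|g\|:A_\delta(g)\le1\}.
\]
Clearly $\varpi_s(\delta)\le\|\omega_s(\cdot,\delta)\|$, and $\varpi_s(\delta)\le\varpi_s(a\delta)\le a\varpi_s(\delta)$ for $a\ge1$.

\begin{definition}\label{def:rate}
A \emph{packing} is a finite family of functions $g_l\in\cH_s$ with $A_1(g_l)\le1$ that are supported in pairwise disjoint closed cubes. Let $\Phi(y)=\min(1,y)^p$ if $p<\infty$, and $\Phi(y)=\1_{\{y\geq1\}}$ if $p=\infty$. Define
\begin{equation}\label{eq:psi}
\psi_n(s)=\inf\Big\{\eps>0:\ \sum_l e^{-n\|g_l\|_2^2}\,\Phi\big(\|g_l\|/\eps\big)\le\frac14\ \text{ for every packing }(g_l)\Big\},
\end{equation}
and, for $\tau>0$,
\begin{equation}\label{eq:phi}
\phi_n(s,\tau)=\tau+\psi_n(s)+\varpi_s\bigg(\sqrt{\frac{\log\{e+\psi_n(s)/\tau\}}{n}}\bigg).
\end{equation}
\end{definition}

Informally, the factor $e^{-n\|g_l\|_2^2}$ in \eqref{eq:psi} is the chance that sampling noise imitates the perturbation $g_l$, and the other factor is the resulting damage. In \eqref{eq:phi}, $\tau$ is the accuracy that one demands on the easiest class.

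\section{Statistical procedure}\label{sec:procedure}

In this section $s$ is known. No loss enters the construction. Observations outside $\cV$ are replaced by a symbol $\dagger$. Each element of
\[
\cG(s,L)=\Big\{g\in\cH_s:\ |g|_s\le L,\ g\ge0\text{ on }\cV,\ \int_\cV g\le1\Big\}
\]
then defines a law on $\cV\cup\{\dagger\}$. We identify $f\in\Sigma_T(s,L)$ with an extension in $\cG(s,L)$, and we prove the upper bounds for all $f\in\cG(s,L)$. By Lemma~\ref{lem:calculus}, these functions are bounded on $\cV$ by a constant $M$.

\subsection{Critical radii and bumps}

Let $\bar\jmath$ be the least integer $j\ge0$ with $4^j\ge n$. For each \emph{level} $j\in\{0,\dots,\bar\jmath\}$, set
\[
\lambda_j=\min(4^j,n),\qquad\delta_j=\sqrt{\lambda_j/n}.
\]
For $t\in T$, $r>0$ and $P(u)=\sum_{|\alpha|\le m}c_\alpha(u-t)^\alpha$, where $|\alpha|=\alpha_1+\dots+\alpha_d$, define
\[
a_{t,j}(P)=\inf\{A_{\delta_j}(g):J_tg=P\},\qquad b_{t,r}(P)=\sum_{|\alpha|\le m}|c_\alpha|\,r^{|\alpha|-s}.
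\]
Both are norms on $\cP_m$, the first by Lemma~\ref{lem:calculus}(b). They satisfy
\begin{equation}\label{eq:monotone}
a_{t,j+1}\le a_{t,j}\le2a_{t,j+1},\qquad b_{t,r}\le b_{t,r'}\le(r/r')^s\,b_{t,r}\quad(r'\le r).
\end{equation}

Let $\Theta=8\cdot6^sD^2C_1$, with $C_1$ from Lemma~\ref{lem:calculus}. For $1\le i\le D$, call a pair $(u,r)\in T\times(0,\infty)$ \emph{$(j,i)$-free} if there is an $i$-dimensional space $G\subset\cH_s$ such that
\begin{equation}\label{eq:free}
b_{u,r}(J_ug)\ge\Theta^{D+1-i}A_{\delta_j}(g)\quad\text{for all }g\in G .
\end{equation}
This expresses that, at scale $r$ and noise level $\delta_j$, the data leave $i$ directions of the local polynomial undetermined. The \emph{critical radii} are
\[
r_{j,i}(t)=\min_{i'\le i}\tilde r_{j,i'}(t),\quad\text{where}\quad\tilde r_{j,i}(t)=\sup\{r-|t-u|:(u,r)\text{ is $(j,i)$-free}\}.
\]
Taking $G\subseteq\cP_m$ shows that $(t,r)$ is free for small $r$. No pair with $r\ge1$ is free, by Lemma~\ref{lem:calculus}(b). Hence $r_{j,i}$ is a $1$-Lipschitz function from $T$ to $(0,1]$. It is nondecreasing in $j$ and nonincreasing in $i$.

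For each $(j,i)$, choose a maximal set $Z_{j,i}\subseteq T$ for which the cubes $Q(z,r_{j,i}(z)/20)$ are disjoint. It is finite because $T$ is compact. A \emph{node} is a triple $\gamma=(j,i,z)$ with $z\in Z_{j,i}$, and its radius is $h_\gamma=r_{j,i}(z)/2$. For each node, choose a $(j,i)$-free pair $(u,r)$ with $r-|z-u|\ge h_\gamma$, and let $G_\gamma$ be the corresponding space in \eqref{eq:free}.

Recall Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate forms have norm one. Let $e_1,\dots,e_i$ be such a basis of $G_\gamma$ for $g\mapsto b_{z,h_\gamma}(J_zg)$, which is a norm by \eqref{eq:transfer} below. Fix a smooth function $\chi:\R^d\to[0,1]$, supported in $Q(0,1)$ and equal to $1$ on $Q(0,1/2)$, and write $\chi_{t,r}=\chi((\cdot-t)/r)$. The \emph{bumps} of the node $\gamma$ are
\[
c_0\,e_1\chi_{z,h_\gamma},\ \dots,\ c_0\,e_i\chi_{z,h_\gamma},
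\]
where $c_0$ is fixed in Lemma~\ref{lem:nodes}. Let $\cB_j$ be the indexed family of all bumps of level $j$.

Let $t\in T$. By maximality and the Lipschitz property, each $Z_{j,i}$ contains a point $z$ with $|t-z|\le2r_{j,i}(z)/19$. So we may define $\gamma_{j,i}(t)$ as the first node $\gamma=(j,i,z)$, in a fixed order, with $|t-z|\le h_\gamma/2$. Let $\beta_{j,i}(t)$ be the largest absolute value at $t$ of the bumps of this node.

\subsection{Selection procedure}

Let $\gamma=(j,i,z)$ be a node. Take the coordinate forms of an Auerbach basis of $(\cP_m,a_{z,j})$, compose them with $J_z$, and apply Lemma~\ref{lem:kernel}(a). This gives kernels $K_{\gamma,1},\dots,K_{\gamma,D}$ with $\|K_{\gamma,l}\|_2\le1/\delta_j$ and
\begin{equation}\label{eq:kernels}
a_{z,j}(J_zg)\le D\Big(|g|_s+\max_l\Big|\int_\cV K_{\gamma,l}\,g\Big|\Big),\qquad g\in\cH_s .
\end{equation}
All kernels are set to zero at $\dagger$. We say that $g$ \emph{fits} the node $\gamma$ if
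\[
\max_l\bigg|\int_\cV K_{\gamma,l}\,g-\frac1n\sum_{q=1}^nK_{\gamma,l}(X_q)\1_{\{|K_{\gamma,l}(X_q)|\le1/(2\delta_j^2)\}}\bigg|<4(M+1).
\]
For $t\in T$ and $\beta\ge0$, let
\[
\hat\cG(t,\beta)=\big\{g\in\cG(s,L):\ g\text{ fits }\gamma_{j,i}(t)\text{ whenever }\beta_{j,i}(t)>\beta\big\}.
\]
Let $\hat\beta(t)$ be the least $\beta\geq0$ for which this set is nonempty. The estimator is
\begin{equation}\label{eq:estimator}
\hat f(t)=\sup\{g(t):g\in\hat\cG(t,\hat\beta(t))\}.
\end{equation}
In words, we discard the constraints that matter least at $t$ until the remaining ones are compatible. There are finitely many nodes, and fitting is an open condition on the empirical means. Hence $\hat f$ is jointly measurable in $t$ and the data.

\section{Main results}\label{sec:main}

Section~\ref{sec:general} contains the results that hold on every domain. Section~\ref{sec:simple} evaluates the pointwise modulus under a geometric assumption, and Section~\ref{sec:sector} treats polynomial sectors.

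\subsection{General results}\label{sec:general}

The first proposition bounds the whole error function by a sparse random family of bumps. The second relates $\psi_n(s)$ to the pointwise modulus.

\begin{proposition}[Bound on the error]\label{prop:error}
Let $f\in\cG(s,L)$. Let $\hat\cB$ consist of $\cB_0$ and of the bumps of all nodes that $f$ does not fit. Then
\[
|\hat f(t)-f(t)|\le C\max_{g\in\hat\cB}|g(t)|\quad\text{for all }t\in T .
\]
A bump of level $j\ge1$ belongs to $\hat\cB$ with probability at most $2De^{-4\lambda_j}$.
\end{proposition}

\begin{proposition}[Bounds on the rate]\label{prop:rate}
For every loss,
\[
c\,n^{-s/(2s+d)}\|1\|\le\|\omega_s(\cdot,n^{-1/2})\|\le C\psi_n(s)\le C'\|1\| .
\]
If $p<\infty$, then also $\psi_n(s)\le4\sqrt p\,\|\omega_s(\cdot,n^{-1/2})\|$.
\end{proposition}

\begin{theorem}[Minimaxity of $\hat f$ for all losses]\label{thm:minimax}
For every $n\ge1$, every $s\in\cS$ and every loss, the estimator \eqref{eq:estimator} satisfies
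\[
c\,\psi_n(s)\le\inf_{\tilde f}\sup_{f\in\Sigma_T(s,L)}R_n(\tilde f,f)\le\sup_{f\in\cG(s,L)}R_n(\hat f,f)\le C\psi_n(s).
\]
\end{theorem}

In particular, the pointwise minimax risk over $\Sigma_T(s,L)$ is of order $\omega_s(t,n^{-1/2})$. For fixed $p<\infty$, the minimax $L^p(\nu)$ risk is of the order of the $L^p(\nu)$ norm of this pointwise risk. Formula \eqref{eq:psi} remains sharp when $p$ grows with $n$ or is infinite.

\begin{theorem}[The optimal adaptive rates]\label{thm:adaptive}
Fix $n\ge1$ and a loss.
\begin{enumerate}
\item For every $\tau>0$, there is an estimator $\hat f^{\tau}$ such that
\[
\sup_{f\in\Sigma_T(s,L)}R_n(\hat f^\tau,f)\le C\phi_n(s,\tau)\quad\text{for all }s\in\cS .
\]
\item Let $\tilde f$ be any estimator for which $\tau=\inf_{s\in\cS}\sup_{f\in\Sigma_T(s,L)}R_n(\tilde f,f)$ is finite. Then $\tau>0$ and
\[
\sup_{f\in\Sigma_T(s,L)}R_n(\tilde f,f)\ge c\,\phi_n(s,\tau)\quad\text{for all }s\in\cS .
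\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:adaptive} assumes a compact range of smoothness and a known bound $L$. Under their geometric assumptions, the pointwise procedures of \cite{BKO,BK} need neither. Unlike $\hat f$, the estimator $\hat f^\tau$ depends on the loss and is randomized. All results are sharp up to constants only, and we make no claim about computational cost.
\end{remark}

\subsection{Domains governed by their local volume}\label{sec:simple}

In the rest of Section~\ref{sec:main}, constants may also depend on $\cD$, $T$, $\rho$ and $p$. The symbol $\asymp$ denotes equality up to such constants. Write $\vol(t,h)=\Leb\{\cD\cap Q(t,h)\}$.

\begin{assumption}\label{ass:convex}
There is $\kappa<\infty$ such that, for all $t\in T$ and $h\in(0,\rho]$, the set $\cD\cap Q(t,h)$ lies in a convex body of volume at most $\kappa\,\vol(t,h)$.
\end{assumption}

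\begin{proposition}[The pointwise modulus]\label{prop:volume}
Under Assumption~\ref{ass:convex}, uniformly in $t\in T$ and $\delta\in(0,1]$,
\[
\omega_s(t,\delta)\asymp\inf_{0<h\le\rho}\big\{h^s+\delta\,\vol(t,h)^{-1/2}\big\}.
\]
\end{proposition}

Take $T=\{t\}$ and the pointwise loss. If $\vol(t,h)\asymp h^b$ and Assumption~\ref{ass:convex} holds, we obtain, for $n\geq2$,
\[
\psi_n(s)\asymp n^{-s/(2s+b)},\qquad\phi_n(s,n^{-1/2})\asymp(n^{-1}\log n)^{s/(2s+b)} .
\]
The simple domains of \cite{BKO} satisfy these conditions with $b=d$, the convex body being the cube itself. The tip of a polynomial sector satisfies them with $b=k+1$; see \eqref{eq:volume}. The rates of Theorems~4.5 and~4.7 of \cite{BKO} are thus special cases of \eqref{eq:phi}.

\subsection{Polynomial sectors}\label{sec:sector}

For $k>1$, let $\cD_k=\{(t_1,t_2):0\le t_1\le1,\ 0\le t_2\le t_1^k\}$.

\begin{theorem}[Minimax and adaptive rates on $\cD_k$]\label{thm:sector}
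Let $T=\cD=\cD_k$ and $\rho=1$. Let the loss be the Lebesgue $L^p$ norm on $\cD_k$, or the uniform norm if $p=\infty$. For $n\geq2$, put
\[
\vartheta(s)=\frac{s+(k+1)/p}{2s+k+1},\qquad\phi_n^\star(s)=n^{-s/(2s+2)}+\Big(\frac{\log n}n\Big)^{\vartheta(s)} .
\]
\begin{enumerate}
\item The minimax risk over $\Sigma_T(s,L)$ is of order $n^{-s/(2s+2)}+n^{-\vartheta(s)}$.
\item One estimator has maximal risk at most $C\phi^\star_n(s)$ over $\Sigma_T(s,L)$ for all $s\in\cS$.
\item Suppose that a sequence of estimators has maximal risk $o\{\phi_n^\star(s)\}$ over $\Sigma_T(s,L)$ for some $s\in\cS$. Then its maximal risk over $\Sigma_T(s',L)$ is at least $n^{-o(1)}\phi^\star_n(s)$ for every $s'\in\cS$. For $s'>s$, this exceeds $\phi_n^\star(s')$ by a power of $n$.
\end{enumerate}
\end{theorem}

The adaptive rate $\phi^\star_n(s)$ has the order of the minimax rate if and only if
\[
p<p^\star(s)=\frac{(k+1)(2s+2)}{(k-1)s}.
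\]
For $p=\infty$, the minimax rate is $n^{-s/(2s+k+1)}$. Estimating $f$ on the whole sector is then no harder than estimating it at the tip.

\begin{remark}\label{rem:fork}
Proposition~\ref{prop:volume} can fail by a power of $\delta$ without Assumption~\ref{ass:convex}. Let $s=2$ and
\[
T=\cD=\cD_4\cup\{(t_1,t_2):0\le t_1\le1,\ t_1^2\le t_2\le t_1^2+t_1^8\}.
\]
Then $\vol(t,h)\ge ch^5$ for all $t$ and $h\le 1$. Indeed, on the upper branch the cube contains $Q((t_1,0),h/2)$ if $t_1^2\le h/4$, and otherwise the branch has thickness at least $ch^4$. The volume formula would give $\omega_2(t,\delta)\le C\delta^{4/9}$. However, $g(u)=c\,r\,u_2\,\chi_{0,r}(u)$ satisfies $|g|_s\le1$, $\|g\|_2^2\le r^{15}$ and $g(r/2,r^2/4)=cr^3/4$. Hence $\sup_t\omega_2(t,\delta)\ge c\delta^{2/5}$.
\end{remark}

\section{Preliminary technical lemmas}\label{sec:lemmas}

We use the Remez-type inequality of Brudnyi and Ganzburg \cite{BG}. If $B\subset\R^d$ is a convex body, $E\subseteq B$ has positive measure and $P\in\cP_m$, then $\sup_B|P|\le\{4d\,\Leb(B)/\Leb(E)\}^m\sup_E|P|$. On at least half of $E$, $|P|$ is at most twice its mean over $E$. Therefore
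\begin{equation}\label{eq:remez}
\sup_B|P|\le2\Big\{\frac{8d\,\Leb(B)}{\Leb(E)}\Big\}^m\frac1{\Leb(E)}\int_E|P| .
\end{equation}

\begin{lemma}[Local polynomials]\label{lem:calculus}
There are constants $C_1\ge1$ and $L'$ such that the following hold for $g\in\cH_s$, $t,u\in T$ and $r>0$.
\begin{enumerate}
\item[(a)] If $|t-u|\le r$, then $b_{t,r}(J_tg)\le C_1\{b_{u,r}(J_ug)+|g|_s\}$.
\item[(b)] $b_{t,1}(J_tg)+\sup_\cV|g|\le C(|g|_s+\int_\cV|g|)\le C_1A_1(g)$.
\item[(c)] $|g\chi_{t,r}|_s\le C_1\{|g|_s+b_{t,r}(J_tg)\}$.
\item[(d)] For $0<s'\le s$, each element of $\cG(s,L)$ coincides on $\cV$ with an element of $\cG(s',L')$. Moreover, $\cG(s,L)$ is totally bounded for the uniform norm on $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, $b_{t,r}(P)$ is equivalent to $r^{-s}\sup_{Q(t,ar)}|P|$ for each fixed $a\geq1$, with constants depending only on $d$, $m$ and $a$.

(a) On $Q(t,r)\subseteq Q(u,2r)$ we have $|J_tg-J_ug|\le(1+2^s)r^s|g|_s$.

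(b) Let $R=1+\operatorname{diam}\cV$. On $Q(t,R)\supseteq\cV$ we have $|g-J_tg|\le R^s|g|_s$. Apply \eqref{eq:remez} to $J_tg$ with $B=Q(t,R)$ and $E=\cV$. The last inequality follows from the Cauchy--Schwarz inequality.

(c) The argument does not depend on the shape of $T$. We may therefore rescale and assume $t=0$, $r=1$ and $|g|_s+b_{0,1}(J_0g)\le1$. Then $|g|\le C$ on $Q(0,3)$. Let $z\in T$. If $|z|>2$, then $|g\chi|\le C|\cdot-z|^s$, so the zero polynomial serves at $z$.

If $|z|\le2$, then $|J_zg|\le C$ on $Q(z,1)$. Hence all derivatives of $\chi J_zg$ of order at most $m+1$ are bounded by $C$ on $\R^d$. Its Taylor remainder of degree $m$ at $z$ is at most $C\min(|\cdot-z|^m,|\cdot-z|^{m+1})\le C|\cdot-z|^s$. Finally, $|\chi(g-J_zg)|\le|\cdot-z|^s$.

(d) Let $g\in\cG(s,L)$ and $g'=g\chi_{t,2R}$, so that $g'=g$ on $\cV$. By (b) and (c), the quantities $|g'|_s$, $\sup_{\R^d}|g'|$ and $b_{z,1}(J_zg')$, $z\in T$, are at most $C$. Let $m'$ be the largest integer strictly below $s'$, and truncate the expansion of $J_zg'$ around $z$ at degree $m'$. The result approximates $g'$ within $C|\cdot-z|^{\min(s,m'+1)}$ on $Q(z,1)$, and within $C|\cdot-z|^{m'}$ elsewhere. Thus $|g'|_{s'}\le C$. Also, $|g(z)-g(z')|\le C|z-z'|^{\min(s,1)}$ on $T$, so the Arzel\`a--Ascoli theorem gives the last claim.
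\end{proof}

\begin{lemma}[Estimation of a linear form]\label{lem:kernel}
Let $\delta\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\ell$ is a linear form on $\cH_s$ with $|\ell|\le A_\delta$, there is $K$ with $\|K\|_2\le1/\delta$ and $|\ell(g)-\int_\cV Kg|\le|g|_s$ for all $g\in\cH_s$.
\item[(b)] Let $\|K\|_2\le1/\delta$, $y>0$ and $f\in\cG(s,L)$. With probability at least $1-2e^{-y}$,
\[
\bigg|\int_\cV Kf-\frac1n\sum_{q=1}^nK(X_q)\1_{\{|K(X_q)|\le\delta^{-1}\sqrt{n/y}\}}\bigg|<\frac{2(M+1)}\delta\sqrt{\frac yn}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) View $\ell$ as a form on the subspace $\{(g,g|_\cV)\}$ of $\cH_s\times L^2(\cV)$. It is dominated by the seminorm $(g,g')\mapsto|g|_s+\|g'\|_2/\delta$. Extend it by the Hahn--Banach theorem, and let $K$ represent its second component.

(b) Put $\sigma=\delta^{-1}\sqrt{y/n}$. Since $\EE K(X_1)^2\le M/\delta^2$, truncation causes a bias of at most $M\sigma$. By Bernstein's inequality, the truncated mean is within $(\sqrt{2M}+1)\sigma$ of its expectation with the stated probability. Finally, $\sqrt{2M}<M+1$.
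\end{proof}

\begin{lemma}[Properties of the nodes]\label{lem:nodes}
Let $c_0=1/(2C_1)$ and $\theta_i=2^{s+1}D^2\Theta^{D-i}$. Let $j$ be a level and $t\in T$.
\begin{enumerate}
\item[(a)] The family $\cB_j$ is a union of at most $C$ packings, and $n\|g\|_2^2\le\lambda_j$ for all $g\in\cB_j$.
\item[(b)] For $1\le i\le D$, there is a space $V_{j,i}\subseteq\cP_m$ of dimension $i$ such that, for $P\in V_{j,i}$,
\[
b_{t,r_{j,i}(t)}(P)\ge2\theta_i\,a_{t,j}(P)\quad\text{and}\quad|P(t)|\le C\beta_{j,i}(t)\,b_{t,r_{j,i}(t)}(P).
\]
\item[(c)] Suppose that $i=0$, or that $1\le i<D$ and $r_{j,i+1}(t)<r_{j,i}(t)$. Then there is a space $W_{j,i}\subseteq\cP_m$ of codimension $i$ on which $b_{t,r_{j,i+1}(t)}\le\theta_i\,a_{t,j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=(j,i,z)$ be a node and $(u,r)$ its free pair. Then $h_\gamma\le r$, and every $t'\in T\cap Q(z,h_\gamma)$ satisfies $|t'-u|\le r$. By \eqref{eq:free}, Lemma~\ref{lem:calculus}(a) and $\Theta\geq 2C_1$,
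\begin{equation}\label{eq:transfer}
b_{t',h_\gamma}(J_{t'}g)\ge b_{t',r}(J_{t'}g)\ge\frac{\Theta^{D+1-i}}{2C_1}A_{\delta_j}(g)\ge A_{\delta_j}(g),\qquad g\in G_\gamma .
\end{equation}

(a) Taking $t'=z$ gives $A_{\delta_j}(e_l)\le1$. By Lemma~\ref{lem:calculus}(c), each bump $g$ of level $j$ has $A_{\delta_j}(g)\le1$. Now fix $(j,i)$. If two of the cubes $Q(z,h_\gamma)$ meet, the Lipschitz property shows that their radii differ by a factor of at most $3$. The cubes $Q(z,h_\gamma/10)$ are disjoint, so a volume comparison shows that each cube meets at most $C$ others. Greedy coloring splits the cubes into at most $C+1$ families of disjoint cubes. Each choice of $i$, of a color and of a basis index gives a packing.

(b) Let $\gamma=(j,i,z)=\gamma_{j,i}(t)$ and $V_{j,i}=J_tG_\gamma$. This space has dimension $i$ by \eqref{eq:transfer}. Since $|t-z|\le h_\gamma/2$, we have
\begin{equation}\label{eq:radii}
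h_\gamma\le r_{j,i}(t)\le3h_\gamma .
\end{equation}
The first inequality follows from \eqref{eq:monotone} and \eqref{eq:transfer}, because $3^{-s}\Theta^{D+1-i}/(2C_1)=2\theta_i$. For the second, expand $g\in G_\gamma$ in the Auerbach basis and use $\chi_{z,h_\gamma}(t)=1$:
\[
|g(t)|\le Dc_0^{-1}\beta_{j,i}(t)\,b_{z,h_\gamma}(J_zg)\le2C_1Dc_0^{-1}\beta_{j,i}(t)\,b_{t,h_\gamma}(J_tg).
\]
The last step uses Lemma~\ref{lem:calculus}(a) and \eqref{eq:transfer}. Conclude with \eqref{eq:monotone} and \eqref{eq:radii}.

(c) The hypothesis gives $r_{j,i+1}(t)=\tilde r_{j,i+1}(t)$. Hence, with $r=2r_{j,i+1}(t)$, the pair $(t,r)$ is not $(j,i+1)$-free. Write $a=a_{t,j}$ and $b=b_{t,r}$. By John's theorem, there are Euclidean norms with $a'\le a\le\sqrt D\,a'$ and $b'\le b\le\sqrt D\,b'$. Diagonalize $b'$ with respect to $a'$, and compare the diagonal ratios with $2D^{3/2}\Theta^{D-i}$. One of two cases occurs:
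\begin{itemize}
\item $b\ge2D\Theta^{D-i}a$ on a space of dimension $i+1$;
\item $b\le2D^2\Theta^{D-i}a$ on a space of codimension $i$.
\end{itemize}
Lift each vector of an Auerbach basis of $(\cP_m,a)$ to a function with $A_{\delta_j}\le2$. This defines a linear right inverse $E$ of $J_t$ with $A_{\delta_j}(EP)\le2Da(P)$. In the first case, the image of the space under $E$ would make $(t,r)$ free. So the second case holds, and \eqref{eq:monotone} completes the proof.
\end{proof}

The next lemma is the central step. It shows that the value at $t$ is controlled to accuracy $\beta$ by the nodes whose bumps exceed $\beta$ at $t$.

\begin{lemma}[Deterministic bound]\label{lem:key}
Let $t\in T$ and $\beta\ge\max_i\beta_{0,i}(t)$. Then $\omega_s(t,n^{-1/2})\le C\beta$. Moreover, $|g(t)|\le C\beta$ for every $g\in\cH_s$ such that $A_1(g)\le1$ and
\begin{equation}\label{eq:hyp}
a_{z,j}(J_zg)\le1\quad\text{whenever }\gamma_{j,i}(t)=(j,i,z)\text{ and }\beta_{j,i}(t)>\beta .
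\end{equation}
\end{lemma}

\begin{proof}
We drop $t$ from the notation $a_{t,j}$, $b_{t,r}$, $r_{j,i}(t)$ and $\beta_{j,i}(t)$. Define
\[
\varrho_j=\min\{r_{j',i}:\ j'\le j,\ 1\le i\le D,\ \beta_{j',i}>\beta\},\qquad\min\emptyset=\infty .
\]
This sequence is nonincreasing, and $\varrho_0=\infty$. Each induction below has at most $D$ steps, so the constants remain of the allowed form.

\emph{Step 0: splitting.} Let $a,b$ be norms on $\cP_m$ and $\theta\ge1$. Suppose that $b\ge2\theta a$ on a space $V$ of dimension $i$, and that $b\le\theta a$ on a space $W$ of codimension $i$. Then $V\cap W=\{0\}$, so every $P$ splits as $P'+P''$ with $P'\in V$ and $P''\in W$. If $a(P)\le 1$ and $b(P)\le1$, then
\[
b(P')\le1+\theta a(P'')\le1+\theta+\theta a(P')\le2\theta+b(P')/2 .
\]
Hence $b(P')\le4\theta$, $a(P')\le 2$ and $a(P'')\le3$.

\emph{Step 1: critical radii.} We claim that, for all $P\in\cP_m$,
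\begin{equation}\label{eq:step1}
|P(t)|\le C\beta\max\{a_j(P),b_{r_{j,i}}(P)\}\quad\text{if }r_{j,i}<\varrho_j .
\end{equation}
The condition implies $\beta_{j,i}\le\beta$. We use downward induction on $i$. For $i=D$ we have $V_{j,D}=\cP_m$, and Lemma~\ref{lem:nodes}(b) applies.

Let $i<D$. If $r_{j,i+1}=r_{j,i}$, the claim is the induction hypothesis. Otherwise, normalize the maximum in \eqref{eq:step1} to one. Apply Step~0 with $a=a_j$, $b=b_{r_{j,i}}$, $\theta=\theta_i$, $V=V_{j,i}$ and $W=W_{j,i}$. This is allowed because $b_{r_{j,i}}\le b_{r_{j,i+1}}$. Lemma~\ref{lem:nodes}(b) gives $|P'(t)|\le C\beta$. Since $a_j(P'')\le3$ and $b_{r_{j,i+1}}(P'')\le3\theta_i$, the induction hypothesis gives $|P''(t)|\le C\beta$. This proves \eqref{eq:step1}.

Since $W_{j,0}=\cP_m$, it follows that
\begin{equation}\label{eq:step1b}
|P(t)|\le C\beta\,a_j(P)\quad\text{if }r_{j,1}<\varrho_j .
\end{equation}
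The case $j=0$ is the first assertion of the lemma.

\emph{Step 2: all radii.} We claim that
\begin{equation}\label{eq:step2}
|P(t)|\le C\beta\max\{a_j(P),b_r(P)\}\quad\text{if }0<r<\varrho_j .
\end{equation}
Normalize the maximum to one, and use induction on $i=\#\{i':r_{j,i'}>r\}$. If $i=0$, then \eqref{eq:step1b} applies.

Let $i\ge1$, and let $j'\le j$ be the least level with $r_{j',i}>r$. On $V=V_{j',i}$ we have
\[
b_r\ge b_{r_{j',i}}\ge2\theta_ia_{j'}\ge2\theta_ia_j .
\]
If $i=D$, let $W=\{0\}$. Otherwise $r_{j,i+1}\le r<r_{j,i}$, and on $W=W_{j,i}$ we have $b_r\le b_{r_{j,i+1}}\le\theta_ia_j$. Split $P=P'+P''$ by Step~0, with $a=a_j$ and $b=b_r$. Either $P''=0$, or \eqref{eq:step1} for the index $i+1$ gives $|P''(t)|\le C\beta$.

The other part satisfies $b_r(P')\le4\theta_i$, and hence $a_{j'}(P')\le2$. If $j'=0$, then \eqref{eq:step1b} bounds $P'(t)$. If $j'\ge1$, then $a_{j'-1}(P')\le4$, $r<\varrho_{j'-1}$ and $r_{j'-1,i}\le r$. The induction hypothesis therefore applies at level $j'-1$. This proves \eqref{eq:step2}.

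\emph{Step 3: telescoping.} Let $1\le j_1<\dots<j_N$ be the levels at which $\varrho_j$ strictly decreases. Since $r_{j,i}$ is nondecreasing in $j$, each index $i$ causes at most one decrease. Hence $N\le D$.

For each $l\le N$, there is a node $\gamma_{j_l,i}(t)=(j_l,i,z)$ with $\beta_{j_l,i}>\beta$ and $r_{j_l,i}=\varrho_{j_l}$. By \eqref{eq:hyp}, there is $g_l$ with $J_zg_l=J_zg$ and $A_{\delta_{j_l}}(g_l)\le2$. By \eqref{eq:radii}, $|t-z|\le\varrho_{j_l}$. Put $P=J_tg$ and $U_l=J_tg_l$. Lemma~\ref{lem:calculus}(a), applied to $g-g_l$, gives
\[
a_{j_l}(U_l)\le2,\qquad b_{\varrho_{j_l}}(P-U_l)\le3C_1 .
\]
Set $U_{N+1}=P$ and $j_{N+1}=\bar\jmath+1$. Since $a_{\bar\jmath}(P)\le A_1(g)\le1$, we have $a_{j_l-1}(U_l)\le4$ for every $l\le N+1$.

As $\varrho_{j_1-1}=\infty$, \eqref{eq:step1b} gives $|U_1(t)|\le C\beta$. For $l\le N$, take $j=j_{l+1}-1$ and $r=\varrho_{j_l}/2=\varrho_j/2$. By \eqref{eq:monotone}, $a_j(U_{l+1}-U_l)\le6$ and $b_r(U_{l+1}-U_l)\le C$. Thus \eqref{eq:step2} gives $|U_{l+1}(t)-U_l(t)|\le C\beta$. Summing these at most $D+1$ bounds gives $|g(t)|=|P(t)|\le C\beta$.
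\end{proof}

\begin{lemma}[Loss of a maximum of bumps]\label{lem:max}
Let $\eps>\psi_n(s)$. Let $\mathcal A$ be a random subfamily of the bumps that contains each bump of level $j$ with probability at most $\pi_j$. Then
\[
\Big(\EE\big\|\max_{g\in\mathcal A}|g|\big\|^2\Big)^{1/2}\le\eps\Big(1+C\sum_j\sqrt{\lambda_j\pi_j}\;e^{\lambda_j}\Big).
\]
\end{lemma}

\begin{proof}
Write $\Phi_g=\Phi(\|g\|/\eps)$. By \eqref{eq:psi} and Lemma~\ref{lem:nodes}(a), $\sum_{g\in\cB_j}\Phi_g\le Ce^{\lambda_j}$. For $g\in\cB_j$, the single function $g/\sqrt{\lambda_j}$ is a packing. Since $e^{-1}>1/4$, \eqref{eq:psi} forces $\|g\|<\eps\sqrt{\lambda_j}$.

Consider first the bumps of $\mathcal A$ with $\|g\|<\eps$. The loss of their maximum is at most $\eps(\sum\Phi_g)^{1/p}\le\eps(1+\sum\Phi_g)$ if $p<\infty$, and at most $\eps$ if $p=\infty$. The other bumps have $\Phi_g=1$, and for them we use the triangle inequality. Altogether,
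\[
\big\|\max_{g\in\mathcal A}|g|\big\|\le\eps\Big(1+\sum_j\sqrt{\lambda_j}\sum_{g\in\cB_j}\Phi_g\1_{\{g\in\mathcal A\}}\Big).
\]
Minkowski's inequality in $L^2(\PP)$ gives the result.
\end{proof}

The last lemma is a form of the reverse hypercontractive inequality of \cite{MOS}. We include a short proof with a crude exponent.

\begin{lemma}[Correlated samples]\label{lem:reverse}
Let $(X_l,Y_l)_{l\le n}$ be independent pairs with a common law $\Pi$, whose marginals are $\mu$ and $\mu'$. Suppose that $\Pi\ge\alpha\,\mu\otimes\mu'$ with $\alpha\in(0,1]$, and let $q\ge1+4/\alpha^2$ be an integer. Then, for all measurable sets $E$ and $F$,
\[
\PP(X\in E,\,Y\in F)\ge\PP(X\in E)^q\,\PP(Y\in F)^q .
\]
\end{lemma}

\begin{proof}
It suffices to show that $\EE(UV)^q\ge(\EE U)^q(\EE V)^q$ when $U$ is a bounded nonnegative function of $X_1$ and $V$ is one of $Y_1$. Indeed, this inequality extends to $n$ pairs by integrating one pair at a time. Assume $\EE U=\EE V=1$. The function
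\[
\Psi(y)=y^q-1-q(y-1)=(y-1)^2\sum_{l=0}^{q-2}(q-1-l)y^l
\]
is convex and nonnegative on $[0,\infty)$. The hypothesis and Jensen's inequality under $\mu\otimes\mu'$ give $\EE\Psi(UV)\ge\frac\alpha2\EE\{\Psi(U)+\Psi(V)\}$. Hence
\[
\EE(UV)^q-1\ge\EE\Big[q(U-1)(V-1)+\frac\alpha2\{\Psi(U)+\Psi(V)\}\Big].
\]
We check that the integrand is nonnegative. By symmetry, we may assume $U\le1\le V$. Then $\Psi(U)\ge(q-1)(1-U)^2$ and $\Psi(V)\ge\frac12q(q-1)(V-1)^2$, so
\[
q(1-U)(V-1)\le\frac{q\alpha}4(1-U)^2+\frac q\alpha(V-1)^2\le\frac\alpha2\{\Psi(U)+\Psi(V)\}.\qedhere
\]
\end{proof}

\section{Proofs of the propositions and theorems}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
The probability bound follows from Lemma~\ref{lem:kernel}(b) with $y=4\lambda_j$ and a union bound over the $D$ kernels of a node.

Fix $t\in T$ and put $\beta=\max_{g\in\hat\cB}|g(t)|$. Then $\beta\ge\max_i\beta_{0,i}(t)$ and $f\in\hat\cG(t,\beta)$. Hence $\hat\beta(t)\le\beta$, and every $g\in\hat\cG(t,\hat\beta(t))$ also lies in $\hat\cG(t,\beta)$. For such a $g$ we have $A_1(g-f)\le C$. If $\beta_{j,i}(t)>\beta$, then both $g$ and $f$ fit $\gamma_{j,i}(t)=(j,i,z)$, so \eqref{eq:kernels} yields
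\[
a_{z,j}\{J_z(g-f)\}\le D\{2L+8(M+1)\}.
\]
Lemma~\ref{lem:key}, applied to a constant multiple of $g-f$, gives $|g(t)-f(t)|\le C\beta$. The same bound holds for the supremum \eqref{eq:estimator}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Write $\omega=\omega_s(\cdot,n^{-1/2})$. Lemma~\ref{lem:calculus}(c), applied to a constant function, gives
\begin{equation}\label{eq:standard}
|h^s\chi_{t,h}|_s\le C_1,\qquad\|h^s\chi_{t,h}\|_2^2\le h^{2s}\vol(t,h)\le2^dh^{2s+d}.
\end{equation}
The choice $h=n^{-1/(2s+d)}$ proves the first inequality.

The members of a packing have disjoint supports and are bounded by $C_1$ on $T$. Hence $\eps=4C_1\|1\|$ satisfies the condition in \eqref{eq:psi}, which proves the third inequality. By Lemma~\ref{lem:key}, $\omega\le C\max_{g\in\cB_0}|g|$. Lemma~\ref{lem:max} with $\mathcal A=\cB_0$ then gives the second.

Finally, let $p<\infty$, let $(g_l)$ be a packing, and put $y_l=n\|g_l\|_2^2$. On $T$ we have $|g_l|\le\max(1,y_l)^{1/2}\omega$. Since $e^{-y}\max(1,y)^{p/2}\le p^{p/2}$ and the supports are disjoint, the sum in \eqref{eq:psi} is at most $(\sqrt p\,\|\omega\|/\eps)^p$. This is at most $1/4$ for $\eps=4\sqrt p\,\|\omega\|$.
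\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For the upper bound, combine Proposition~\ref{prop:error} with Lemma~\ref{lem:max}, taking $\pi_0=1$ and $\pi_j=2De^{-4\lambda_j}$ for $j\ge1$. The sum $\sum_j\sqrt{\lambda_j}e^{-\lambda_j}$ is bounded because $4^{j-1}\le\lambda_j\le4^j$.

For the lower bound, denote the minimax risk by $\mathcal R_n$. Let $0<\eps<\psi_n(s)$, and take a packing $(g_l)$ for which the sum in \eqref{eq:psi} exceeds $1/4$. Let $\xi_l$ be independent Bernoulli variables with means $\pi_l=\frac12e^{-n\|g_l\|_2^2}$, and put
\[
F_\xi=\frac1\sv+c_1\sum_l\xi_lg_l,\qquad c_1=\min\Big\{\frac L4,\frac1{2\sv C_1},\frac1{2\sqrt\sv}\Big\}.
\]
We have $J_tg_l=0$ unless $t$ lies in the cube of $g_l$. Thus, for given $t$ and $u$, at most two indices contribute to $\sum_l\xi_l\{g_l(u)-J_tg_l(u)\}$, and $|F_\xi|_s\le2c_1$. On $\cV$ we have $\sv F_\xi\in[1/2,3/2]$. Hence $\mu_\xi=\int_\cV F_\xi\in[1/2,3/2]$, and $f_\xi=\1_\cV F_\xi/\mu_\xi$ belongs to $\Sigma_T(s,L)$.

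\emph{A Poisson problem.} Suppose that we observe a Poisson process on $\cV$ with intensity $4nF_\xi$. Given the process, draw $\xi'$ from the posterior law of $\xi$, independently of $\xi$. Since the cubes are disjoint, the pairs $(\xi_l,\xi'_l)$ are independent. Let $\Lambda_l$ be the likelihood ratio of $\xi_l=1$ against $\xi_l=0$. Then
\[
\EE(\Lambda_l\mid\xi_l=1)=\exp(4nc_1^2\sv\|g_l\|_2^2)\le1/(2\pi_l).
\]
By Jensen's inequality and $\pi_l\le1/2$,
\[
\PP(\xi_l\ne\xi'_l)=2\pi_l\,\EE\Big(\frac{1-\pi_l}{1-\pi_l+\pi_l\Lambda_l}\,\Big|\,\xi_l=1\Big)\ge2\pi_l\frac{1-\pi_l}{3/2-\pi_l}\ge\pi_l .
\]
The variable $S=\sum_l\1_{\{\xi_l\ne\xi'_l\}}\Phi(\|g_l\|/\eps)$ is a sum of independent terms in $[0,1]$. It satisfies $\EE S\ge1/8$ and $\EE S^2\le(\EE S)^2+\EE S$. The Paley--Zygmund inequality gives $\PP(S\ge1/16)\ge1/36$. On this event, $\|F_\xi-F_{\xi'}\|\ge c_1\eps/16$, whatever the value of $p$. Therefore every estimator $\tilde F$ satisfies
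\[
\EE\|\tilde F-F_\xi\|\ge\tfrac12\EE\|F_\xi-F_{\xi'}\|\ge c\,\eps .
\]

\emph{Return to a fixed sample size.} Let $\tilde f$ be an estimator based on $n$ observations, and let $N$ be the number of Poisson points. Given $\xi$ and $N$, the points, taken in random order, are independent with density $f_\xi$. If $N\ge n$, apply $\tilde f$ to the first $n$ points and put $\tilde F=\min\{2,N/(4n)\}\tilde f$. Otherwise put $\tilde F=0$. Chebyshev's inequality gives $\PP(N<n)\le2/n$, and $\EE|N/(4n)-\mu_\xi|\le Cn^{-1/2}$. Hence
\[
\EE\|\tilde F-F_\xi\|\le2\sup_{f\in\Sigma_T(s,L)}R_n(\tilde f,f)+C\|1\|n^{-1/2}.
\]
It follows that $\psi_n(s)\le C(\mathcal R_n+\|1\|n^{-1/2})$. By Proposition~\ref{prop:rate}, $\psi_n(s)\ge c\|1\|n^{-\bar s/(2\bar s+d)}$. So the last term can be absorbed for $n\geq n_0$, where $n_0$ is a constant. For $n<n_0$, the same proposition gives $\mathcal R_n\ge\mathcal R_{n_0}\ge c\|1\|\ge c'\psi_n(s)$.
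\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
\emph{Step 1: raising the confidence.} We show that, for given $s$ and $x\ge1$, there is an estimator $\check f$ such that
\begin{equation}\label{eq:boost}
\PP\big[\|\check f-f\|>C\{\psi_n(s)+\varpi_s(\sqrt{x/n})\}\big]\le e^{-x}\quad\text{for all }f\in\cG(s,L).
\end{equation}
If $x\ge n$, take $\check f=0$, since $A_1(f)\le C$. Otherwise, put $\delta=\sqrt{x/n}$, $x'=x+2$ and $n'=\lfloor n/2\rfloor\ge n/4$. Halving the members of a packing shows that $\psi_{n'}(s)\le2\psi_n(s)$.

Let $\mu_0$ be the equal mixture of the uniform law on $\cV$ and the point mass at $\dagger$. From $X=(X_1,\dots,X_{n'})$, form $Y$ by replacing each observation, independently with probability $1/2$, by a fresh draw from $\mu_0$. Then $Y$ is a sample from the law $\mu'$ defined by
\[
f'=\frac f2+\frac1{4\sv}\in\cG(s,L).
\]
Since $\mu'\le C\mu_0$, Lemma~\ref{lem:reverse} applies to $(X,Y)$ with a constant $q$.

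Compute \eqref{eq:estimator} from $Y$ and form $2\hat f-1/(2\sv)$. Round it to a nearest point of a fixed finite $\psi_n(s)$-net of $\cG(s,L)$ for the loss; such a net exists by Lemma~\ref{lem:calculus}(d). Call the result $H(Y)$. By Theorem~\ref{thm:minimax} and Markov's inequality, the event $\{\|H(Y)-f\|\le C\psi_n(s)\}$ has probability at least $1/2$.

Let $E$ be the event that its conditional probability given $X$ is at most $\eta=2^{-q}e^{-(q-1)x'}$. Lemma~\ref{lem:reverse} gives $\eta\,\PP(E)\ge2^{-q}\PP(E)^q$, so $\PP(E)\le e^{-x'}$. Repeat the randomization $N=\lceil x'/\eta\rceil\le e^{Cx}$ times, independently given $X$, to obtain $H_1,\dots,H_N$. With probability at least $1-2e^{-x'}$,
\[
\min_l\|H_l-f\|\le C\psi_n(s).
\]

It remains to select from this list. For each pair $(l,l')$, the Hahn--Banach theorem gives a linear form $\ell$ on the bounded Borel functions on $T$ with $|\ell|\le\|\cdot\|$ and $\ell(H_l-H_{l'})=\|H_l-H_{l'}\|$. On $\cH_s$ we have $|\ell|\le\varpi_s(\delta)A_\delta$. Apply Lemma~\ref{lem:kernel} to the remaining $n-n'$ observations, with $y=x'+\log(2N^2)\le Cx$. With probability at least $1-e^{-x'}$, we obtain estimates satisfying $|\hat\ell-\ell(f)|\le C\varpi_s(\delta)$ for all these forms.

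Let $\check f$ minimize $\max_\ell|\ell(H_l)-\hat\ell|$ over the list. On the last event, for every $l$,
\[
\|\check f-H_l\|\le2\max_\ell|\ell(H_l)-\hat\ell|\le2\|H_l-f\|+C\varpi_s(\delta).
\]
Since $3e^{-x'}\le e^{-x}$, this proves \eqref{eq:boost}.

\emph{Step 2: finitely many smoothness values.} Let $\cS'\subset\cS$ be finite. For integers $l\ge0$, put $x_l=2(l+1)$ and
\[
\cS_l=\{s\in\cS':\psi_n(s)+\varpi_s(\sqrt{x_l/n})\le2^l\tau\}.
\]
These sets increase with $l$, because $x_{l+1}\le2x_l$, and they exhaust $\cS'$. If $\cS_l$ is empty or $2^l\tau\ge M\|1\|$, let $\check f_l=0$. Otherwise, let $\check f_l$ be the estimator of Step~1 for the class $\cG(\min\cS_l,L')$ and $x=x_l$.

Let $s\in\cS'$ and $f\in\cG(s,L)$, and let $l_s$ be the first index with $s\in\cS_l$. By Lemma~\ref{lem:calculus}(d), there is a constant $C_2\ge1$ such that, for every $l\ge l_s$, the bound
\begin{equation}\label{eq:success}
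\|\check f_l-f\|\le C_22^l\tau
\end{equation}
fails with probability at most $e^{-x_l}$. It never fails once $2^l\tau\ge M\|1\|$. Select
\[
\hat l=\min\{l:\|\check f_l-\check f_{l'}\|\le2C_22^{l'}\tau\ \text{ for all }l'\ge l\}.
\]
Let $l^*\ge l_s$ be the first index from which \eqref{eq:success} always holds. Then $\hat l\le l^*$ and $\|\check f_{\hat l}-f\|\le3C_22^{l^*}\tau$. For $l>l_s$ we have $\PP(l^*=l)\le e^{-2l}$. Since $4<e^2$, it follows that $R_n(\check f_{\hat l},f)\le C2^{l_s}\tau$.

If $l_s=0$, this is at most $C\phi_n(s,\tau)$. If $l_s\ge1$, then Proposition~\ref{prop:rate} gives
\[
2^{l_s-1}\tau<\psi_n(s)+\varpi_s(\sqrt{2l_s/n})\le C\sqrt{l_s}\,\psi_n(s).
\]
Thus $l_s\le C\log\{e+\psi_n(s)/\tau\}$. Substituting this into the first inequality gives $2^{l_s}\tau\le C\phi_n(s,\tau)$. The constants do not depend on $\cS'$.

\emph{Step 3: the whole interval.} Fix a finite $\tau$-net of $\cG(\underline s,L')$ for the loss. Rounding an estimator to a nearest point of this net turns an error $\eps$ into at most $2\eps+\tau$. Randomized rules with values in the net form a weak$^*$ compact subset of a finite power of $L^\infty(\mu_0^{\otimes n})$. For each $f$, the squared risk is a continuous function of the rule. By Step~2, the closed conditions $R_n(\cdot,f)\le C\phi_n(s,\tau)$, indexed by $s\in\cS$ and $f\in\Sigma_T(s,L)$, have the finite intersection property. Some rule therefore satisfies all of them. This proves the first assertion.

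\emph{Step 4: the lower bound.} Write $\mathcal R(s)=\sup_{f\in\Sigma_T(s,L)}R_n(\tilde f,f)$. We have $\mathcal R(s)\ge\tau$ by definition, and $\mathcal R(s)\ge c\psi_n(s)$ by Theorem~\ref{thm:minimax}. Proposition~\ref{prop:rate} then gives $\tau\ge c\|1\|n^{-1/2}$ and
\[
x:=\log\{e+\psi_n(s)/\tau\}\le C\log(en).
\]
The density $f_0=\1_\cV/\sv$ belongs to every class, so $R_n(\tilde f,f_0)\le\tau$.

Let $\delta=\sqrt{x/n}$ and $A_\delta(g)\le1$, and let $\bar g$ be the mean of $g$ over $\cV$. With $c_1$ as in the previous proof, $f_1=f_0+c_1(g-\bar g)\1_\cV$ belongs to $\Sigma_T(s,L)$. Under $f_0$, the likelihood ratio of the sample has second moment at most $(1+c_1^2\sv\delta^2)^n\le e^x$. By the Cauchy--Schwarz inequality,
\[
c_1\|g-\bar g\|\le\EE_{f_1}\|\tilde f-f_1\|+\EE_{f_1}\|\tilde f-f_0\|\le\mathcal R(s)+e^{x/2}\tau\le\mathcal R(s)+e\tau+\psi_n(s).
\]
Moreover, $|\bar g|\,\|1\|\le C\|1\|\sqrt{\log(en)/n}\le C\psi_n(s)$, by Proposition~\ref{prop:rate}. Taking the supremum over $g$ gives $\varpi_s(\delta)\le C\mathcal R(s)$. All three terms of $\phi_n(s,\tau)$ are thus at most $C\mathcal R(s)$.
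\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:volume}]
Apply \eqref{eq:remez} to $J_tg$, with $E=\cD\cap Q(t,h)\subseteq\cV$ and the convex body of Assumption~\ref{ass:convex}. With the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:local}
|g(t)|\le C\big\{h^s|g|_s+\|g\|_2\,\vol(t,h)^{-1/2}\big\},
\end{equation}
which proves the upper bound.

Conversely, let $h\le\rho$ be the largest radius with $h^{2s}\vol(t,h)\le\delta^2$. By \eqref{eq:standard}, $\omega_s(t,\delta)\ge ch^s$. If $h<\rho$, then $h^{2s}\vol(t,h)=\delta^2$, so the infimum in the statement is at most $2h^s$. If $h=\rho$, the infimum is at most a constant, because $\vol(\cdot,\rho)$ is continuous and positive on $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sector}]
\emph{Geometry.} We first show that Assumption~\ref{ass:convex} holds and that
\begin{equation}\label{eq:volume}
\vol(t,h)\asymp h\min\{h,(t_1+h)^k\},\qquad t\in\cD_k,\ 0<h\le1 .
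\end{equation}
The set $\cD_k\cap Q(t,h)$ lies in a rectangle of area at most $4h\min\{h,(t_1+h)^k\}$. Conversely, let $I\subseteq[0,1]$ be an interval of length $h/(2k)$ that contains $t_1$. For $u_1$ in the right half of $I$, we have $u_1\ge c(t_1+h)$ and $u_1^k\ge t_2-h/2$. The vertical section of $\cD_k\cap Q(t,h)$ above $u_1$ then has length at least $\min(h/2,u_1^k)$. Both claims follow.

\emph{The modulus of the loss.} Let $\delta\le1$ and $h=\delta^{2/(2s+k+1)}$. The function $h^s\chi_{0,h}$ and \eqref{eq:standard} show that
\begin{equation}\label{eq:tip}
\varpi_s(\delta)\ge ch^{s+(k+1)/p}=c\,\delta^{2\vartheta(s)}.
\end{equation}
If $A_\delta(g)\le1$, then $\sup_T|g|\le Ch^s$ by \eqref{eq:local}. For $p\ge2$, it follows that $\|g\|\le C\delta^{2/p}h^{s(1-2/p)}=C\delta^{2\vartheta(s)}$. For $p<2$ we have $\|g\|\le\|g\|_2$. In all cases,
\begin{equation}\label{eq:modulus}
\varpi_s(\delta)\le C\{\delta+\delta^{2\vartheta(s)}\}.
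\end{equation}

\emph{The minimax rate.} Put $h_0=n^{-1/(2s+k+1)}$ and $h_1=n^{-1/(2s+2)}$. Proposition~\ref{prop:rate} and \eqref{eq:tip} give $\psi_n(s)\ge c\{h_1^s+n^{-\vartheta(s)}\}$.

For the converse, let first $p<\infty$, and put $u_*=h_1^{1/k}\ge h_0$. Use \eqref{eq:local} with $h=h_0$ if $t_1\le h_0$, with $h=(nt_1^k)^{-1/(2s+1)}$ if $h_0\le t_1\le u_*$, and with $h=h_1$ if $t_1\ge u_*$. In each case, \eqref{eq:volume} gives $\omega_s(t,n^{-1/2})\le Ch^s$. Hence
\[
\|\omega_s(\cdot,n^{-1/2})\|^p\le C\Big\{h_0^{sp+k+1}+\int_{h_0}^{u_*}u^{k+1}(nu^k)^{-sp/(2s+1)}\,\frac{\rd u}u+h_1^{sp}\Big\}.
\]
The function integrated against $\rd u/u$ is a power of $u$, with endpoint values $h_0^{sp+k+1}$ and $u_*^{k+1}h_1^{sp}$. If it is not constant, the integral is at most $C$ times the larger value. If it is constant, the integral is at most $u_*^{k+1}h_1^{sp}\log n\le Ch_1^{sp}$. Proposition~\ref{prop:rate} now gives $\psi_n(s)\le C\{h_1^s+n^{-\vartheta(s)}\}$.

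Let now $p=\infty$ and $\eps=Bh_0^s$, with $B\geq1$ large. For each member $g_l$ of a packing with $\|g_l\|\ge\eps$, choose $t^{(l)}\in T$ with $|g_l(t^{(l)})|\ge\eps$. For $l'\ne l$ we have $J_{t^{(l')}}g_l=0$, so $\eps\le|t^{(l)}-t^{(l')}|^s$. The points are therefore $h_0$-separated. For each integer $N\geq1$, at most $CN$ of them satisfy $\lfloor1+t^{(l)}_1/h_0\rfloor=N$. For such a point, \eqref{eq:volume} gives
\[
\vol(t^{(l)},h_0)\ge ch_0^2\,(t^{(l)}_1+h_0)^{k-1}\ge ch_0^{k+1}N^{k-1},
\]
and \eqref{eq:local} then gives $n\|g_l\|_2^2\ge cB^2N^{k-1}$. The sum in \eqref{eq:psi} is thus at most $C\sum_{N\ge1}N\exp(-cB^2N^{k-1})$. This is below $1/4$ when $B$ is a large constant, so $\psi_n(s)\le Ch_0^s$. The first assertion follows from Theorem~\ref{thm:minimax}.

\emph{Adaptation.} The second assertion follows from Theorem~\ref{thm:adaptive} with $\tau=n^{-1/2}$, together with \eqref{eq:modulus}.

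In the third, the first assertion forces $p\ge p^\star(s)>2$, so that $\phi_n^\star(s)\asymp(n^{-1}\log n)^{\vartheta(s)}$. Let $\tau_n$ be the number in the second part of Theorem~\ref{thm:adaptive}. That theorem and \eqref{eq:tip} show that $\log\{e+\psi_n(s)/\tau_n\}=o(\log n)$. Hence $\tau_n\ge n^{-o(1)}\phi_n^\star(s)$, and the maximal risk over every class is at least $\tau_n$. Finally, for $p>2$, both $s/(2s+2)$ and $\vartheta(s)$ are strictly increasing in $s$. Thus $\phi_n^\star(s')$ is smaller than $\phi_n^\star(s)$ by a power of $n$ when $s'>s$.
\end{proof}

\end{document}
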